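# ASYMMETRIC LEAST SQUARES REGRESSION ESTIMATION: A SHORT PROOF OF ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Tong (1996) showed that the locally linear asymmetric least squares (ALS) estimators of a conditional expectile and of its derivative are jointly asymptotically normal for strictly stationary data with summable ρ-mixing coefficients. This paper gives a short, self-contained proof. We keep their conditions and spell out the smoothness left tacit there: at the point of estimation, the expectile curve is twice differentiable and the conditional distribution is weakly continuous. An exact linear equation for the estimator replaces the convexity lemma, and a telescoping identity replaces the central limit theorem for mixing processes. The proof needs only second moments, covers the whole range of bandwidths in the original statement, and corrects two misprints in the limiting variances.

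*Abbreviated title:* Asymptotic Normality of ALS Estimators.

*Some key words:* Asymmetric least squares; Central limit theorem; Expectile; Local linear regression; ρ-mixing.

## 1 Introduction

Least squares regression describes the centre of a conditional distribution. When positive and negative residuals are weighted unequally, the fitted curve moves towards one of the tails, and it estimates a *conditional expectile* (cf. Newey and Powell 1987, Efron 1991). Yao and Tong (1996) estimated such a curve and its derivative from dependent data by a locally linear fit. Their main result, Theorem 1, is the joint asymptotic normality of the two estimators. Related results for mixing data are due to Masry and Fan (1997) for least squares and to Jiang and Mack (2001) for robust losses. Adam and Gijbels (2022) studied local polynomial expectile regression for independent data.

There are two difficulties: the estimator has no closed form, and the observations are dependent. Yao and Tong dealt with the first by approximating the objective function by a quadratic, making the approximation uniform through the convexity lemma, and comparing the minimizers (cf. Pollard 1991, Hjort and Pollard 1993). For the second, they computed the asymptotic variance of the score and quoted a central limit theorem from Peligrad (1986). The usual alternative to such a quotation is an argument with large and small blocks, as in Masry and Fan (1997).

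In this paper we prove the theorem without these steps, under the original conditions and the tacit smoothness, which is stated as (A6) below. The proof rests on two observations.

First, every chord of the derivative of the ALS loss has a slope between two positive constants. The estimation error therefore solves *exactly* a linear system whose matrix is bounded below. The lower bound shows that the error is small, and this in turn identifies the limit of the matrix. The same reasoning gives the bias.

Secondly, telescoping the characteristic function of the score twice shows that it is asymptotically the same as for independent observations. Hence the only central limit theorem we need is Lindeberg's, for independent variables.

Both observations have antecedents. Linearizing an estimating equation by a mean value is classical, and the bounds on the slopes are familiar in ALS regression (cf. Gu and Zou 2016). Centring at the minimizer of the expected local loss was used for quantiles by Guerre and Sabbah (2012). Our Lemma 3 is a ρ-mixing analogue of the inequality of Newman (1980) for associated variables. Its first telescoping step corresponds to Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008), and the expansion lag by lag comes from the Lindeberg method as developed by Rio (1995), Coulon-Prieur and Doukhan (2000) and Neumann (2013). The contribution here is the short and complete proof obtained from these ideas.

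Section 2 introduces the estimators. Section 3 states the theorem and relates it to the printed version, and Section 4 proves it. The separate consistency results in Theorem 2 of Yao and Tong (1996) are not considered.

## 2 Expectiles

### 2.1 The ALS estimators

Let $\{(X_j,Y_j),\,j\ge1\}$ be a strictly stationary sequence of copies of $(X,Y)\in\mathbf R^2$. Write $p$ for the density of $X$ and $g(\cdot|z)$ for the conditional density of $Y$ given $X=z$. The moments $\psi_m(z)=\int y^mg(y|z)\,dy$, $m=1,2$, are assumed finite. A dot denotes a derivative and a prime a transpose.

For $\omega\in(0,1)$, let $Q_\omega(y)$ equal $(1-\omega)y^2$ for $y\le0$ and $\omega y^2$ for $y>0$. The conditional expectile $\tau_\omega(z)$ minimizes $E\{Q_\omega(Y-a)|X=z\}$ over $a$. It is the unique solution of

$$\int\dot Q_\omega\{y-\tau_\omega(z)\}\,g(y|z)\,dy=0.\tag{2.1}$$

Put $\lambda_\omega=\dot\tau_\omega$. Given a kernel $K$ and a bandwidth $h=h_n$, the estimator $(\hat\tau_\omega(x),\hat\lambda_\omega(x))$ is the value of $(a,b)$ which minimizes

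$$\sum_{j=1}^nQ_\omega\{Y_j-a-b(X_j-x)\}\,K\Big(\frac{X_j-x}{h}\Big).\tag{2.2}$$

### 2.2 Continuity of the conditional distribution

Expectiles characterize a distribution (cf. Newey and Powell 1987), so continuity passes from the expectile curves to the conditional distribution. We use this fact only to compare our conditions with the original ones.

**Proposition 1.** *Suppose that $\psi_2$ is bounded near $x$ and that $\tau_\omega$ is continuous at $x$ for every $\omega\in(0,1)$. Then the distribution with density $g(\cdot|z)$ converges weakly to that with density $g(\cdot|x)$ as $z\to x$.*

**Proof.** Near $x$ these distributions are tight and have uniformly integrable first moments. Passing to the limit in (2.1), we see that every weak limit point has the expectiles $t_\omega=\tau_\omega(x)$. It remains to check that they determine the distribution.

Let $V$ have these expectiles. They are not all equal, so $V$ is not degenerate. Thus $J=\{t_\omega:0<\omega<1\}$ is the set of $t$ for which $H(t)=E(V-t)_+$ and $E(t-V)_+$ are both positive. This is an open interval whose closure carries $V$. The defining equation of $t_\omega$ reads

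$$(2\omega-1)H(t_\omega)=(1-\omega)(t_\omega-t_{1/2}).$$

It determines the continuous function $H$ on $J$, and hence its right derivative $-P(V>t)$. ∎

## 3 Asymptotic Properties

Fix $\omega\in(0,1)$ and $x$ with $p(x)>0$. Conditions (A1)–(A5) are those of Yao and Tong (1996).

**(A1)** The functions $p$, $\psi_1$ and $\psi_2$ are continuously differentiable.

**(A2)** For each $k\ge1$, the vector $(X_1,Y_1,X_k,Y_k)$, with repeated components deleted, has a density. These densities have a common bound.

**(A3)** $\sum_{k\ge1}\rho_k<\infty$. Here $\rho_k$ is the supremum of $|\mathrm{Corr}(U,V)|$ over $l\ge1$ and over square integrable functions $U$ of $\{(X_j,Y_j),\,j\le l\}$ and $V$ of $\{(X_j,Y_j),\,j\ge l+k\}$.

**(A4)** $K$ is a symmetric Lipschitz probability density with bounded support. We write $\sigma_0^2=\int u^2K(u)\,du$.

**(A5)** $h\to0$, $nh^3\to\infty$ and $(\log n)/(nh)\to0$.

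**(A6)** $\tau_\omega$ is twice differentiable at $x$, and the conditional distribution of $Y$ given $X=z$ is weakly continuous at $z=x$.

Condition (A6) is tacit in the original theorem. That theorem involves $\dot\lambda_\omega(x)$ for an arbitrary $\omega$, so it presupposes that the expectile curves are twice differentiable at $x$. The weak continuity then follows from Proposition 1.

If smoothness is presupposed at a single level $\omega\ne\frac12$ only, some continuity must still be assumed. To see this, take i.i.d. pairs with $X$ and $Y$ independent and standard normal, and write $\tau=\tau_\omega(x)$. At the one point $x$, add to $g(\cdot|x)$ a small bounded function supported on $[\tau-1,\tau+1]$. Choose it orthogonal to the continuous functions $1$, $y$, $y^2$, $\dot Q_\omega(y-\tau)$ and $\dot Q_\omega(y-\tau)^2$, but not to $I_{\{y\le\tau\}}$. The data, the curve $\tau_\omega$ and (A1)–(A5) are unaffected, yet the variance formulas below take different values.

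**Theorem 1.** *Under (A1)–(A6), there are non-random sequences*

$$\mu_\tau=\tfrac12\dot\lambda_\omega(x)\sigma_0^2+o(1),\qquad\mu_\lambda=\frac{\dot\lambda_\omega(x)}{2\sigma_0^2}\int u^3K(u)\,du+o(1)$$

*such that*

$$\begin{pmatrix}\sqrt{nh}\,\{\hat\tau_\omega(x)-\tau_\omega(x)-h^2\mu_\tau\}\\[2pt]\sqrt{nh^3}\,\{\hat\lambda_\omega(x)-\lambda_\omega(x)-h\mu_\lambda\}\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}\sigma_\tau^2&0\\0&\sigma_\lambda^2\end{pmatrix}\right).\tag{3.1}$$

*Here*

$$\sigma_\tau^2=\frac{v\int K^2(u)\,du}{p(x)\gamma^2},\qquad\sigma_\lambda^2=\frac{v\int u^2K^2(u)\,du}{p(x)\sigma_0^4\gamma^2},\qquad v=\int\dot Q_\omega\{y-\tau_\omega(x)\}^2g(y|x)\,dy,$$

$$\gamma=2(1-\omega)P\{Y\le\tau_\omega(x)|X=x\}+2\omega P\{Y>\tau_\omega(x)|X=x\}.$$

Two constants differ from the printed ones. In the original formula for $\gamma$, the weights $\omega$ and $1-\omega$ are interchanged relative to the definition of $Q_\omega$. The original $\sigma_\lambda^2$ has $\sigma_0^2$ in place of $\sigma_0^4$, although the last display of the original proof also leads to $\sigma_0^4$. In addition, (A3) is printed there with "$\le\infty$" and used with "$<\infty$".

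The integral in $\mu_\lambda$ vanishes by symmetry and is kept for comparison. We do not assume that $nh^5$ is bounded; when it is, the $o(1)$ terms may be dropped. The proof uses from (A1) only continuity at $x$, and from (A5) only that $h\to0$ and $nh\to\infty$.

## 4 Proofs

We compare three estimating equations: those of the true curve, of the minimizer of the expected local loss, and of the estimator. The difference of the first two gives the bias, and the difference of the last two gives the normal limit.

We drop the subscript $\omega$ and write $c$ for a generic constant. Let

$$\epsilon_j=Y_j-\tau(X_j),\qquad u_j=(X_j-x)/h,\qquad Z_j=(1,u_j)',\qquad K_j=K(u_j).$$

For quantities $f_j$ attached to the observations, define the local averages

$$\hat A(f)=\frac1{nh}\sum_{j=1}^nK_jf_j,\qquad\bar A(f)=\frac1hE(K_1f_1).$$

Only observations with $K_j>0$ matter, and all bounds on such quantities refer to these observations. In particular $|u_j|\le c$. Note also that $P(K_1>0)=O(h)$.

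### 4.1 Local averages and chords

**Lemma 1.** *Let $\varphi$ be measurable and bounded on the support of $K$. Let $q$ have finitely many discontinuities and satisfy $|q(e)|\le c(1+e^2)$. Then*

$$\bar A\{\varphi(u)q(\epsilon)\}\to p(x)\,E\{q(\epsilon_1)|X_1=x\}\int\varphi(u)K(u)\,du.$$

*If $q$ is bounded, $\hat A\{\varphi(u)q(\epsilon)\}$ has the same limit in probability.*

**Proof.** Along any sequence $z\to x$, the distribution of $\epsilon_1$ given $X_1=z$ converges weakly by (A6), and the limit has no atoms. Its second moment converges by (A1), so $\epsilon_1^2$ is uniformly integrable under these distributions. Hence $M(z)=E\{q(\epsilon_1)|X_1=z\}$ is continuous at $x$. The first claim follows, since the average equals $\int\varphi(u)K(u)\,(pM)(x+hu)\,du$. For bounded $q$, the sample average has this mean, and its variance is at most $c(1+2\sum\rho_k)EK_1^2/(nh^2)=O\{1/(nh)\}$. ∎

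The function $\dot Q$ is continuous and piecewise linear, with slope $w(y)=2(1-\omega)$ for $y\le0$ and $w(y)=2\omega$ for $y>0$. Put $\kappa=2\min(\omega,1-\omega)>0$. For any $s_j$ and $t_j$ we therefore have

$$\dot Q(\epsilon_j+s_j)-\dot Q(\epsilon_j+t_j)=W_j\,(s_j-t_j),\qquad\kappa\le W_j\le2,\tag{4.1}$$

where we take $W_j=w(\epsilon_j)$ if $s_j=t_j$.

**Lemma 2.** *Suppose that $|s_j|,|t_j|\le\delta_n$ in (4.1), and let $m\ge0$ be an integer. If $\delta_n$ is non-random and tends to $0$, then*

$$\bar A(Wu^m)\to p(x)\gamma\int u^mK(u)\,du.$$

*If $\delta_n\xrightarrow{P}0$, then $\hat A(Wu^m)$ has the same limit in probability, even when $s_j$ and $t_j$ depend on the whole sample.*

**Proof.** Let $A$ be either average. By Lemma 1, $A\{w(\epsilon)u^m\}$ has the stated limit. Fix $\delta>0$. If $\delta_n\le\delta<|\epsilon_j|$, both arguments in (4.1) have the sign of $\epsilon_j$, so $W_j=w(\epsilon_j)$. Thus, whenever $\delta_n\le\delta$,

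$$|A(Wu^m)-A\{w(\epsilon)u^m\}|\le c\,A(I_{\{|\epsilon|\le\delta\}}).$$

By Lemma 1 the right side tends to $c\,p(x)P(|\epsilon_1|\le\delta\,|X_1=x)$, which tends to $0$ with $\delta$. ∎

### 4.2 The normal limit of the score

**Lemma 3.** *Let $\xi_j=f(X_j,Y_j)$ be real and square integrable, and let $\phi=E\exp(i\xi_1/\sqrt n)$. Then*

$$\Big|E\exp\Big(\frac i{\sqrt n}\sum_{j=1}^n\xi_j\Big)-\phi^n\Big|\le\sum_{k\ge1}b_k,\qquad b_k=\min\big\{2\rho_kE\xi_1^2,\ E|\xi_1\xi_{1+k}|+(E|\xi_1|)^2\big\}.$$

**Proof.** Put $D_j=\exp(i\xi_j/\sqrt n)-1$ and $\Pi_j=\prod_{l\le j}(1+D_l)$, with $\Pi_0=1$. Then $\Pi_{j-1}=1+\sum_{l<j}\Pi_{l-1}D_l$. Writing $\mathrm{Cov}(U,V)=E(UV)-EU\,EV$, we get

$$E\Pi_j-\phi\,E\Pi_{j-1}=\mathrm{Cov}(\Pi_{j-1},D_j)=\sum_{l<j}\mathrm{Cov}(\Pi_{l-1}D_l,\,D_j).$$

The variable $\Pi_{l-1}D_l$ depends only on the first $l$ observations, and its modulus is $|D_l|\le|\xi_l|/\sqrt n$. So the $l$-th covariance has modulus at most $b_{j-l}/n$. Indeed, the first bound in $b_{j-l}$ is the definition of $\rho_{j-l}$ applied to real and imaginary parts, and the second is the triangle inequality. Now multiply the display by $\phi^{n-j}$, use $|\phi|\le1$, and sum over $j=1,\dots,n$. ∎

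**Lemma 4.** *Let $s_j=f_n(X_j)$ for non-random functions $f_n$. Suppose that $s_j\to0$ uniformly and that $\bar A\{Z\dot Q(\epsilon+s)\}=0$. Then*

$$\sqrt{nh}\,\hat A\{Z\dot Q(\epsilon+s)\}\xrightarrow{d}N(0,\Sigma),\qquad\Sigma=p(x)\,v\,\mathrm{diag}\Big(\int K^2,\ \int u^2K^2\Big).$$

**Proof.** Fix $t\in\mathbf R^2$ and put $\xi_j=h^{-1/2}K_j\,t'Z_j\,\dot Q(\epsilon_j+s_j)$, so that $E\xi_1=0$. By (4.1), replacing $s_1$ by $0$ changes $\xi_1$ by $o(1)$ in $L^2$. Lemma 1 and the symmetry of $K$ then give $E\xi_1^2\to t'\Sigma t$.

For any events $B_n$,

$$P(B_n)=o(h)\quad\text{implies}\quad E(\xi_1^2I_{B_n})\to0.\tag{4.2}$$

To see this, use $\xi_1^2\le ch^{-1}K_1(1+\epsilon_1^2)$ to obtain

$$E(\xi_1^2I_{B_n})\le c(1+T^2)P(B_n)/h+c\,\bar A\{(1+\epsilon^2)I_{\{|\epsilon|>T\}}\}.$$

Let $n\to\infty$, using Lemma 1, and then let $T\to\infty$. We apply (4.2) twice.

First take $B_n=\{|\xi_1|>\eta\sqrt n\}$ with $\eta>0$. Its probability is $O(1/n)=o(h)$ by Chebyshev's inequality, and (4.2) is then Lindeberg's condition. Lindeberg's theorem for $n$ independent copies of $\xi_1$ (Billingsley 1995, Theorem 27.2) gives $\phi^n\to\exp(-t'\Sigma t/2)$.

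Next fix $k\ge1$ and take $B_n=\{K_1K_{1+k}>0\}$. The components $X_1$ and $X_{1+k}$ are distinct, since otherwise $X_1=X_{1+mk}$ for all $m$, contrary to (A3). Apply (A2) where $|Y_1|,|Y_{1+k}|\le T=h^{-1/4}$, and Markov's inequality elsewhere:

$$P(B_n)\le ch^2T^2+2T^{-2}E(Y_1^2I_{\{K_1>0\}})=O(h^{3/2}).$$

By (4.2), $(E|\xi_1\xi_{1+k}|)^2\le E(\xi_1^2I_{B_n})\,E\xi_1^2\to0$. Also $(E|\xi_1|)^2\le P(K_1>0)E\xi_1^2\to0$.

Thus each $b_k$ in Lemma 3 tends to $0$. Since $b_k\le c\rho_k$, dominated convergence gives $\sum b_k\to0$. The characteristic function of $\sqrt{nh}\,\hat A\{Z\dot Q(\epsilon+s)\}$ at $t$ therefore tends to $\exp(-t'\Sigma t/2)$. ∎

### 4.3 Proof of Theorem 1

By Taylor's theorem, uniformly over the observations with $K_j>0$,

$$r_j\equiv\tau(X_j)-\tau(x)-\lambda(x)(X_j-x)=h^2\{\tfrac12\dot\lambda(x)u_j^2+o(1)\}.\tag{4.3}$$

In terms of $\theta=(a-\tau(x),\,h\{b-\lambda(x)\})'$, the function (2.2) is $nh\,\hat A\{Q(\epsilon+r-Z'\theta)\}$. Let $\hat\theta$ be its minimizer, and let $\bar\theta$ be the non-random minimizer of $\bar A\{Q(\epsilon+r-Z'\theta)\}$.

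By Lemma 1, $\bar A(ZZ')$ and $\hat A(ZZ')$ tend to $p(x)S$, where $S=\mathrm{diag}(1,\sigma_0^2)$. Hence there is a constant $c_0>0$ such that, for large $n$ and with probability tending to one, both averages satisfy

$$A(WZZ')\ge\kappa A(ZZ')\ge c_0I_2\qquad\text{for all weights }W_j\ge\kappa,\tag{4.4}$$

in the ordering of symmetric matrices. By (4.1), both objective functions are then differentiable and strongly convex. So $\bar\theta$ and $\hat\theta$ exist and are unique. Put $\bar s_j=r_j-Z_j'\bar\theta$ and $\hat s_j=r_j-Z_j'\hat\theta$. Equation (2.1) and the two first order conditions give

$$\bar A\{Z\dot Q(\epsilon)\}=0,\qquad\bar A\{Z\dot Q(\epsilon+\bar s)\}=0,\qquad\hat A\{Z\dot Q(\epsilon+\hat s)\}=0.\tag{4.5}$$

*The bias.* Subtract the first equation from the second and use (4.1) for the pair $(\bar s_j,0)$. This gives

$$\bar A(WZZ')\,\bar\theta=\bar A(WZr).$$

By (4.3) and (4.4), $\bar\theta=O(h^2)$, and so $\bar s_j=O(h^2)$ uniformly. Lemma 2 and (4.3) now give the limits of both averages, and hence

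$$(\mu_\tau,\mu_\lambda)'\equiv h^{-2}\bar\theta\ \to\ \tfrac12\dot\lambda(x)\,S^{-1}\Big(\sigma_0^2,\ \int u^3K(u)\,du\Big)'.$$

These are the stated values.

*The normal limit.* Use the third equation and (4.1) for the pair $(\bar s_j,\hat s_j)$, with slopes $\hat W_j$. This gives

$$\hat A(\hat WZZ')\,(\hat\theta-\bar\theta)=\hat A\{Z\dot Q(\epsilon+\bar s)\}.$$

By the second equation in (4.5) and Lemma 4, $\sqrt{nh}$ times the right side converges in distribution to $N(0,\Sigma)$. By (4.4), $\hat\theta-\bar\theta\xrightarrow{P}0$, and so $\hat s_j\xrightarrow{P}0$ uniformly. Lemma 2 now gives $\hat A(\hat WZZ')\xrightarrow{P}p(x)\gamma S$. By Slutsky's theorem,

$$\sqrt{nh}\,(\hat\theta-\bar\theta)\xrightarrow{d}N\big(0,\ \{p(x)\gamma\}^{-2}S^{-1}\Sigma S^{-1}\big).$$

The left side is the vector in (3.1), and the covariance matrix equals $\mathrm{diag}(\sigma_\tau^2,\sigma_\lambda^2)$. ∎
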